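# Nearly Tight Quadratic Settling-Time Bounds for Discrete-Time Projection Neural Networks in Amplitude-Independent Sparse Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many steps a discrete-time neural network with piecewise linear activation functions needs to find the support of every $K$-sparse signal $x\in\mathbb R^n$, whatever its amplitudes, from noiseless measurements $b=Ax\in\mathbb R^m$. The main lower bound covers networks whose weights are polynomials of degree $D$ in the entries of $A$, with coefficients and activation slopes algebraic in $AA^\top$. These include the projection networks built on $A^\top(AA^\top)^{-1}A$. For almost every $A$ with $m\ge K$ and $n\ge K^3+2m$, such a network of width $N\ge m$ needs $\Omega(K^2/(D\log N))$ steps, provided that $K$ exceeds a constant multiple of $D+\log N$. Conversely, under a restricted isometry condition, a projection network of polynomial width with $D=2$ finds all supports and signs in $O((K+\log n)^2)$ steps. For Gaussian measurements in the common range of these results, the optimal settling time at polynomial width is therefore $K^2$ up to a logarithmic factor. For arbitrary real weights and slopes taking $s$ distinct values, the number $T$ of steps satisfies $T\log(s+1)=\Omega(K\log n)$ for almost every $A$ when $n\ge m^3$ and $K\le m$ is large.**

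***Index Terms*—Fixed-time convergence, lower bound, projection neural network, sparse signal reconstruction, support recovery.**

## I. Introduction

SPARSE signal reconstruction seeks a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from $b=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The essential task is to find the support of $x$, after which only a linear system remains. Building on [1], Xu, Liu, and Huang [2] considered the problem

$$\text{minimize}\quad \tfrac12\|Px-A^\top(AA^\top)^{-1}b\|_2^2+\lambda\|x\|_1,\qquad P=A^\top(AA^\top)^{-1}A. \tag{1}$$

They solved it by a discrete-time network with connection matrix $P$ and piecewise linear activations. They proved asymptotic convergence and observed experimentally that the network is insensitive to the amplitude and the sparsity level of the signal. This raises a basic question. Can such a network find the support in a number of steps that does not depend on the amplitudes at all, and how must that number depend on the sparsity?

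Several related results are known. In continuous time, the locally competitive algorithm finds the support of its limit after finitely many switches under a nondegeneracy condition [3]. Modified flows converge in finite time [4] or in fixed time [5]. These modifications are not piecewise linear, and carrying fixed-time convergence over to discrete time is posed as an open problem in [5]. Greedy algorithms stop after $O(K)$ iterations for all amplitudes [6], [7], but each iteration solves a least-squares problem. Unrolled thresholding networks converge linearly [8], with a matching lower bound for that architecture [9]. For general rectifier networks, one hidden layer does not suffice for sparse recovery, while two hidden layers of unspecified width give approximate recovery [10].

Meanwhile, lower bounds for exact computation by deep piecewise linear networks are scarce [11]. Krishnan and Mossel [12] proved a depth bound, nearly linear in the input dimension, for functions whose values are chosen to be linearly independent over $\mathbb Q$. Counting dimensions over $\mathbb Q$ goes back to Shoup and Smolensky [13]. To our knowledge, no depth bound growing with $K$ has been published for sparse recovery by general networks.

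This paper answers the question, up to a logarithmic factor, for noiseless Gaussian measurements with $m\ge CK\log n$, $n\ge K^3+2m$, and $K\ge C\log n$. Consider networks of polynomial width whose weights are obtained from $A$ by whitening and polynomials of bounded degree. Then $O(K^2)$ steps suffice and $\Omega(K^2/\log n)$ steps are necessary (Theorems 1 and 2). Thus the dependence on amplitude can be removed, at a cost quadratic in the sparsity.

The lower bound has a simple explanation. Before a network can see a very small entry, it must cancel the larger entries exactly. We show that it cannot update such a cancellation cheaply: whatever it has stored, some $O(\log n)$ further entries cost another $\Omega(K)$ steps. For arbitrary trained weights, generic $A$, and $n\ge m^3$, we prove the weaker bound $\Omega(K)$ at polynomial size (Theorem 3).

Section II gives the model and the quadratic lower bound. Section III constructs the nearly matching network. Section IV treats trained networks, and Section V concludes. Logarithms are to base two, and $c,C$ denote positive constants.

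## II. Discrete-Time Projection Neural Networks

In this section, we define the class of networks and bound their settling time from below. The columns of $A$ are $a_1,\dots,a_n$.

### A. Projection Operator

The projection onto a box acts on each coordinate by a piecewise linear function. Examples are the identity, clipping to $[-1,1]$, and $u_+=\max(u,0)$. The last one generates absolute values, minima, maxima, and the soft threshold

$$\operatorname{soft}(u,\theta)=(u-\theta)_+-(-u-\theta)_+,\qquad\theta\ge0 .$$

Our constructions use only $u_+$ and the identity. The lower bounds allow every *piecewise linear* function, meaning one that is affine on each member of a finite partition of $\mathbb R$ into points and open intervals. Continuity is not required, and the slope at a one-point piece is taken to be zero.

### B. Neural Network Modeling

A network with $T$ steps has a constant initial state $z_0$ and the dynamics

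$$z_k=g_k(B_kz_{k-1}+C_kb+c_k),\qquad k=1,\dots,T. \tag{2}$$

Here $g_k$ applies a piecewise linear function to each coordinate, and the output is $z_T\in\mathbb R^n$. The *weights* are the entries of $B_k$ and $C_k$. The *width* is an upper bound on the dimensions of the $z_k$.

*Definition 1:* The network *identifies $K$-sparse supports* if $\operatorname{supp}z_T=\operatorname{supp}x$ whenever $b=Ax$, $\|x\|_0\le K$, and $\|x\|_2\le1$. We then call $T$ its *settling time*.

The output values need not approximate $x$. A final thresholding rule can be included in (2).

Fix a countable field $\mathbb F_0\subset\mathbb R$ of constants, for example the field generated by the gain and by $\lambda$. Call $A$ *generic* if its entries are algebraically independent over $\mathbb F_0$. Almost every matrix is generic.

*Definition 2:* A network has *degree $D\ge1$* if every weight is a polynomial of degree at most $D$ in the entries of $A$, and the coefficients of these polynomials and all slopes are algebraic over $\mathbb F_0(AA^\top)$.

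The wiring, biases, and breakpoints may depend on $A$ arbitrarily. Matrices such as $(AA^\top)^{-1}$, $(AA^\top)^{-1/2}$, and $(I+AA^\top)^{-1}$ cost no degree. In particular, the network of [2] has degree two, with three steps of (2) per iteration. Iterative soft thresholding with constant step sizes also has degree two.

### C. Settling-Time Analysis

Refine the partitions at step $T$ so that each activation is either identically zero or nowhere zero on each piece. The *pattern* of an input is the list of pieces used by all neurons. It determines the support of the output.

For a fixed pattern, the argument of $g_k$ is an affine function of $b$ with linear part

$$M_k=B_kS_{k-1}M_{k-1}+C_k,\qquad M_0=0, \tag{3}$$

where $S_{k-1}$ is a diagonal matrix of slopes. We call the rows of $M_k$ the *gradients* at step $k$.

For a sequence $J=(j_1,\dots,j_d)$ of distinct indices, consider the signal

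$$x_J(\varepsilon)=\varepsilon e_{j_1}+\varepsilon^2e_{j_2}+\dots+\varepsilon^de_{j_d}.$$

By induction on $k$, for all small $\varepsilon>0$ the arguments of $g_k$ are polynomials in $\varepsilon$ and the pattern is constant. We call this pattern the *run* of $J$. We say that $J$ is *frozen until step $k$* if, in its run, no nonzero gradient at a step up to $k$ is orthogonal to all $a_j$, $j\in J$.

*Lemma 1:* If $J$ is frozen until step $k$, every sequence extending $J$ has the same run up to step $k$. Consequently, in a network that identifies $K$-sparse supports, no sequence of length less than $K$ is frozen until step $T$.

*Proof:* Suppose that the runs agree before some step $k'\le k$. The argument of a neuron at step $k'$, minus a breakpoint, has the form

$$\gamma+\sum_u\varepsilon^u\,l^\top a_{j_u},$$

with the same constant $\gamma$ and gradient $l$ in both runs. For small $\varepsilon$, its sign is that of its first nonzero coefficient. Either $l=0$ or a nonzero coefficient occurs within $J$. In both cases the extension does not change the sign. This proves the first claim by induction.

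If $J$ were frozen until step $T$, appending one index would change the support of the signal but not that of the output. ■

The next lemma removes the effect of whitening.

*Lemma 2:* Let $A$ be generic and $n'=\lfloor n/2\rfloor-m\ge1$. There is an algebraically closed field $\mathbb F\subset\mathbb C$ containing $\mathbb F_0(AA^\top)$ such that:

(i) the entries of $Y=(a_1,\dots,a_{n'})$ are algebraically independent over $\mathbb F$;

(ii) every entry of $A$ is an affine function of $Y$ with coefficients in $\mathbb F$.

*Proof:* Let $h=\lfloor n/2\rfloor$. For $j\le h$, put $u_j=a_j+\mathrm i\,a_{h+j}$ and $v_j=a_j-\mathrm i\,a_{h+j}$. The symmetric part of $u_jv_j^\top$ is $a_ja_j^\top+a_{h+j}a_{h+j}^\top$.

Let $U$ and $V$ be the $m\times m$ matrices with columns $u_j$ and $v_j$, $n'<j\le h$. The matrix $V$ is invertible because $A$ is generic. Let $Z$ be the skew-symmetric part of $UV^\top$. Put $a=a_n$ if $n$ is odd and $a=0$ otherwise.

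Let $\mathbb F$ be the algebraic closure of $\mathbb F_0(AA^\top,Z,v_1,\dots,v_h,a)$. Its transcendence degree over $\mathbb F_0$ is at most $m^2+m(n-h)=mn-mn'$. We have $u_j=2a_j-v_j$ and

$$UV^\top=Z+AA^\top-aa^\top-\tfrac12\sum_{j\le n'}(u_jv_j^\top+v_ju_j^\top).$$

Hence every $u_j$ is affine in $Y$ over $\mathbb F$, which gives (ii). It follows that $\mathbb F(Y)$ has transcendence degree $mn$ over $\mathbb F_0$, which forces (i). ■

In a network of degree $D$, the gradients at step $k$ are therefore vectors of polynomials in $Y$ of degree at most $Dk$. The following lemma is the main tool. It says that a few stored polynomials, multiplied by polynomials of low degree, cannot cancel $J$ together with every small set of further columns.

*Lemma 3:* Let $\mathbb F$ have characteristic zero, and let $Y$ be a matrix of indeterminates with $m$ rows and columns $y_j$. Let $p,L,\tau,\Delta$ be positive integers with $p(L+1)\le m$. Let $J$ be a set of at least $pL$ columns, with at least $p+2pL\Delta$ columns outside $J$. For arbitrary $\xi_1,\dots,\xi_w\in\mathbb F[Y]$, put

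$$E=\Big\{\sum_{r=1}^w v_r\xi_r:\ v_r\in\mathbb F[Y],\ \deg v_r\le\tau\Big\}.$$

Suppose that for every set $I$ of $p$ columns outside $J$, there is a nonzero $l\in E^m$ of degree at most $\Delta$ with $l^\top y_j=0$ for all $j\in J\cup I$. Then

$$w\binom{\tau+p}{p}\ge\frac12\Big(\frac L2\Big)^p. \tag{4}$$

See the Appendix for the proof.

*Theorem 1:* There are absolute constants $c,C>0$ with the following property. Let $A$ be generic, $K\le m$, and $n\ge K^3+2m$. Suppose that a network of degree $D$ and width $N\ge m$ identifies $K$-sparse supports, and that $K\ge C(D+\log N)$. Then

$$T\ge\frac{cK^2}{D\log N}.$$

*Proof:* Set

$$w=mN+1,\quad p=\lceil\log(4w)\rceil,\quad L=\Big\lfloor\frac K{2p}\Big\rfloor,\quad\sigma=\Big\lfloor\frac{pL}{24D}\Big\rfloor,\quad\tau=D\sigma .$$

For large $C$, we have $L\ge24$ and $\sigma\ge1$. Since $p=O(\log N)$, it suffices to prove $T>(L-1)\sigma$. Assume the contrary, and put $\Delta=DT\le pL^2/24\le K^2/96$.

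We use only the $n'\ge(K^3-1)/2$ columns of Lemma 2, regarded as indeterminates over $\mathbb F$. We have $p(L+1)\le K\le m$. If $|J|<K$, the number of columns outside $J$ is at least

$$n'-K\ge p+K^3/96\ge p+2pL\Delta.$$

Moreover,

$$w\binom{\tau+p}{p}\le w\Big(e\big(1+\tfrac\tau p\big)\Big)^p\le w\Big(\frac{eL}{12}\Big)^p\le w\Big(\frac L4\Big)^p\le\frac14\Big(\frac L2\Big)^p,$$

so (4) is false.

Suppose that $J$ is frozen until step $k<T$ and $pL\le|J|<K$. We claim that some extension of $J$ by $p$ indices is frozen until step $\min(k+\sigma,T)$.

By Lemma 1, all extensions share the matrices $M_0,\dots,M_k$. Let $\xi_1,\dots,\xi_w$ consist of the entries of $M_k$ and the constant $1$, padded with zeros if necessary. By (3), in the run of any extension, every gradient in the next $\sigma$ steps lies in $E^m$ and has degree at most $\Delta$. If the claim failed, then for every $I$ one of these gradients would be nonzero and orthogonal to the columns in $J\cup I$. By Lemma 2(i), these orthogonality relations are polynomial identities. Lemma 3 would then give (4). This proves the claim.

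Start from any sequence of length $pL$, which is frozen until step $0$. After at most $L-1$ applications of the claim, we obtain a sequence of length at most $p(2L-1)<K$ that is frozen until step $T$. This contradicts Lemma 1. ■

*Remark 1:* Support identification cannot be strengthened to exact reconstruction in this class. Suppose that $A$ is generic, $n\ge2m+2$, and $z_T=x$ for $x=\varepsilon e_1$ and all small $\varepsilon>0$. Then Lemma 2 gives a polynomial identity $l(Y)^\top y_1=1$, which fails at $y_1=0$. This holds for every degree, width, and number of steps.

## III. A Network With Nearly Optimal Settling Time

In this section, we construct a projection network that nearly attains Theorem 1. Let $G=A^\top A$ or $G=(n/m)P$. In either case, $q=Gx$ is computed from $b$ in one step. Assume the restricted isometry condition

$$\|G_{SS}-I\|_2\le\tfrac14\qquad\text{for all }|S|\le3K. \tag{5}$$

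If $A$ has independent $\mathcal N(0,1/m)$ entries and $m\ge CK\log n$, either choice satisfies (5) with probability at least $1-2e^{-cm}$ [14].

For a $K$-sparse $v$, put $q=Gv$ and $h=2\|q\|_1$. Condition (5) gives $\|q\|_2\ge\frac34\|v\|_2$ and $\|q\|_\infty\le\frac54\|v\|_2$. Hence

$$\|v\|_2\le h\le3n\|v\|_2. \tag{6}$$

### A. Estimation of the Large Entries

Thresholding with a geometrically decreasing threshold is a known method; see, e.g., [8], [15]. We include the short proof of the version needed here.

*Lemma 4:* Let $v^0=0$ and $v^{r+1}=\operatorname{soft}(v^r+q-Gv^r,\theta_r)$, where $\theta_r=2^{-r}h/(4\sqrt K)$. Then $\|v^r-v\|_2\le2^{-r}h$.

*Proof:* Let $S=\operatorname{supp}v$. We also show by induction that $v^r$ has at most $K$ nonzero entries outside $S$. The argument of the threshold is $v+e$, where $e=(I-G)(v^r-v)$. By (5),

$$\|e_{S\cup S'}\|_2\le2^{-r}h/4=\theta_r\sqrt K\qquad\text{whenever }|S'|\le K.$$

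Thus fewer than $K$ indices outside $S$ have $|e_j|>\theta_r$. Taking these indices as $S'$ gives $\|v^{r+1}-v\|_2\le\|e_{S\cup S'}\|_2+\theta_r\sqrt K\le2^{-r-1}h$. ■

### B. Exact Cancellation

A bit $\beta\in\{0,1\}$ is *stored at scale $h$* if $h$ and $\beta h$ are neuron outputs. Negations and conjunctions of stored bits take $O(1)$ steps. For example, the conjunction of $r$ bits is stored as $(\sum_i\beta_ih-(r-1)h)_+$. If $|u|\le Mh$ for a constant $M$, then

$$\beta u=\operatorname{soft}\big(u,\,M(h-\beta h)\big). \tag{7}$$

*Lemma 5:* For $1\le d\le K$, there is a bias-free network of width $O(n^3)$ with $O(d)$ steps that does the following. It receives $q$, $h=2\|q\|_1$, and the indicator of a set $J$ of size $d$ stored at scale $h$. It returns

$$q'=\det(G_{JJ})\,q-G_{\cdot J}\operatorname{adj}(G_{JJ})\,q_J \tag{8}$$

and the indicator of $J$ stored at scale $h'=2\|q'\|_1$.

*Proof:* Let $\Pi$ be the diagonal indicator matrix of $J$ and $H=\Pi G\Pi$. The Faddeev–LeVerrier recursion (see [16]) is

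$$R_0=I,\qquad\gamma_r=\tfrac1r\operatorname{tr}(HR_{r-1}),\qquad R_r=\gamma_rI-HR_{r-1}.$$

It gives $\gamma_d=\det G_{JJ}$ and $(R_{d-1})_{JJ}=\operatorname{adj}G_{JJ}$. The recursion is linear in $R_0$, so starting from $q_iI$ yields $q_i\gamma_d$ and $q_iR_{d-1}$. Run it for all $i$ in parallel. Summing the $i$th column of $\Pi(q_iR_{d-1})\Pi$ over $i$ gives $\operatorname{adj}(G_{JJ})q_J$, padded with zeros. This yields (8).

All these operations are fixed linear maps or multiplications by the bits of $J$. The latter are done by (7), as is the multiplication of $h'$ by those bits. There are finitely many sets $J$, so a single integer $M$ bounds all the quantities involved by $Mh$. ■

### C. Convergence Analysis

Put $\eta=1/(16n^2)$ and $\Theta=\{\eta(1+i/(4nK)):0\le i<4nK\}$.

> **Algorithm 1** Fixed-Time Support Identification
>
> **Initialization:** Input $q=Gx$ and $\vartheta_1,\dots,\vartheta_K\in\Theta$. Set $J=\emptyset$ and $o=0\in\mathbb R^n$.
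>
> **Iteration:** For $d=1,\dots,K$, as long as $q\ne0$:
>
> 1. Set $h\leftarrow2\|q\|_1$, and obtain $\hat v$ from $\lceil\log(1/\eta)\rceil$ iterations of Lemma 4.
> 2. Let $j$ be the least index outside $J$ with $|\hat v_j|>\vartheta_dh$.
> 3. Set $o_j\leftarrow\hat v_j$ and $J\leftarrow J\cup\{j\}$.
> 4. Replace $q$ by (8).
>
> **Return** $o$.

*Theorem 2:* Under (5), there is a network of degree two and width $n^{O(1)}$, with activations $u_+$ and the identity, such that $\operatorname{sign}z_T=\operatorname{sign}x$ for every $K$-sparse $x$ and

$$T=O\big((K+\log n)^2\big).$$

*Proof:* (i) *Algorithm 1 is correct.* Let $S=\operatorname{supp}x$. We show that at the start of every stage:

- $J\subseteq S$ and $q_J=0$;
- $q=Gv$ for some $v$ supported in $S$;
- outside $J$, the vector $v$ is a positive multiple of $x$.

These hold initially. Since $q_J=0$, we have $v_J=((I-G)v)_J$, so $\|v_J\|_2\le\|v\|_2/4$. If $J=S$, this gives $v=0$ and $q=0$.

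Otherwise $v\ne0$, and by (6) some $j\notin J$ satisfies

$$|v_j|\ge\frac{3\|v\|_2}{4\sqrt K}\ge4\eta h .$$

As $\|\hat v-v\|_2\le\eta h$ and $\eta\le\vartheta_d<2\eta$, step 2 finds an index. That index lies in $S$, and $\hat v_j$ has the sign of $x_j$. Step 4 replaces $v$ by $\det(G_{JJ})v$ minus a vector supported in $J$, and it makes $q_J=0$. The determinant is positive, so the three properties persist. Hence $\operatorname{sign}o=\operatorname{sign}x$.

(ii) *A network follows the algorithm for most thresholds.* Store the outcome of the comparison in step 2 as

$$\min\Big\{h,\ \frac{4nK}{\eta}\big(|\hat v_j|-\vartheta_dh\big)_+\Big\}.$$

This is the correct bit at scale $h$ unless

$$0<|\hat v_j|-\vartheta_dh<\eta h/(4nK). \tag{9}$$

The least eligible index is found by conjunctions, and $o$ is updated by (7). Once $q=0$, all signals except $o$ remain zero, because there are no biases. By Lemmas 4 and 5, the resulting network has polynomial width and $O(K(K+\log n))$ steps.

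Fix $x$, and choose the $\vartheta_d$ independently and uniformly. In Algorithm 1, the values $\hat v$ and $h$ at stage $d$ depend only on earlier thresholds. For each $j$, at most one element of $\Theta$ satisfies (9). So (9) occurs somewhere with probability at most $nK/|\Theta|=1/4$.

(iii) *One network works for all signals.* We combine Adleman's union bound [17] with a median, a device used for transition regions in [18].

Each of the $|\Theta|^K$ networks in (ii) has $\nu=n^{O(1)}$ neurons in total. Its output signs are determined by the signs of at most $\nu2^\nu$ linear forms in $x$. Collect these forms for all the networks, together with the coordinates of $x$. A family of $Q$ linear forms on $\mathbb R^n$ has at most $(2Q+1)^n$ sign patterns. Thus the $K$-sparse signals fall into $2^{n^{O(1)}}$ classes, on each of which every network is either always correct or always wrong.

Take an odd number $R$ of independent copies. On a given class, a majority is correct except with probability $e^{-R/8}$, by Hoeffding's inequality. So for some $R=n^{O(1)}$ there is a choice whose majority is correct on every class. The coordinatewise median of the outputs then has the signs of $x$. A sorting network [19] computes it in $O(\log^2n)$ steps.

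After the first step, all weights are affine in the entries of $G$ with algebraic coefficients. Hence the degree is two. ■

Theorems 1 and 2 give the following result.

*Corollary 1:* Fix $D\ge2$ and a sufficiently large exponent $a$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge CK\log n$, $n\ge K^3+2m$, and $K\ge C\log n$. With probability at least $1-2e^{-cm}$, the least settling time $T^*$ among networks of degree $D$ and width $n^a$ satisfies

$$\frac{cK^2}{\log n}\le T^*\le CK^2,$$

where $c$ and $C$ depend only on $D$ and $a$.

*Remark 2:* The quadratic cost is caused by the amplitudes. Suppose that the ratio of the largest to the smallest nonzero magnitude is at most a known $\kappa$. By (6) and Lemma 4, $\operatorname{soft}(v^r,2^{-r}h)$ has the correct support after $r=O(\log(n\kappa))$ iterations.

## IV. Application to Trained Networks

Trained weights need not satisfy Definition 2. In this section, all weights and slopes are arbitrary real numbers. We count dimensions over $\mathbb Q$, as in [12] and [13]. Since no output value is prescribed here, the large dimension must be derived from orthogonality alone.

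*Lemma 6:* Let $A$ be generic and $2\le m<n$. Let $X\subset\mathbb R^m$ be a $\mathbb Q$-subspace of finite dimension $d\ge1$, and let $\Lambda\ge\log(md)$. Then some column satisfies

$$\dim_{\mathbb Q}(X\cap a_j^\perp)\le d\Big(1+\frac{n-m}{m\Lambda}\Big)^{-1}.$$

*Proof:* Let $\mu$ be the least of these dimensions. For $i\le m$, put $X_i=a_i^\top X\subset\mathbb R$, and let $R=\sum_i\dim X_i\le m(d-\mu)$.

For $j>m$, write $a_j=\sum_{i\le m}\theta_{ij}a_i$. The $\theta_{ij}$ are algebraically independent, since together with $a_1,\dots,a_m$ they generate $\mathbb Q(A)$. The space $X\cap a_j^\perp$ embeds in the kernel of

$$\phi_j:\bigoplus_iX_i\to\mathbb R,\qquad(v_i)\mapsto\sum_i\theta_{ij}v_i .$$

After choosing a basis over $\mathbb Q(\theta)$ and clearing denominators, all $X_i$ lie in a free $\mathbb Q[\theta]$-module of finite rank. Fix a monomial order on this module. The set $\mathcal M_i$ of leading monomials of $X_i$ has $\dim X_i$ elements. Therefore

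$$\mu\le\dim\ker\phi_j\le R-\Big|\bigcup_i\theta_{ij}\mathcal M_i\Big|. \tag{10}$$

Form a graph on the $R$ pairs $(i,\gamma)$ with $\gamma\in\mathcal M_i$. For each $j>m$, group the vertices by the value of $\theta_{ij}\gamma$, and join each group by a path of color $j$. By (10), every color has at least $\mu$ edges. The monomials at the ends of an edge of color $j$ differ in their exponents of $(\theta_{1j},\dots,\theta_{mj})$ and agree in all other exponents.

As in the edge-isoperimetric inequality for the cube, any $r$ vertices span at most $r\log r$ edges. To see this, take a spanned edge of color $j$. Split the vertices according to whether their exponents of $(\theta_{1j},\dots,\theta_{mj})$ equal those of one chosen endpoint. Both parts are nonempty, with sizes $r_1$ and $r_2$. Only edges of color $j$ cross, so at most $2\min(r_1,r_2)$ edges cross. The claim follows by induction from

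$$r_1\log r_1+r_2\log r_2+2\min(r_1,r_2)\le r\log r .$$

Hence $(n-m)\mu\le R\log R\le m(d-\mu)\Lambda$, which is the assertion. ■

*Theorem 3:* Let $A$ be generic and $2\le K\le m<n$.

(i) Suppose that a network of any width identifies $K$-sparse supports, and that its weights and slopes take at most $s$ distinct values. Then $\Lambda=2\log m+2T\log(s+1)$ satisfies

$$\Lambda\ge(K-1)\log\Big(1+\frac{n-m}{m\Lambda}\Big). \tag{11}$$

In particular, if $n\ge m^3$ and $K\ge C$, then $T\log(s+1)\ge cK\log n$.

(ii) If $m\ge2K$, then for each $1\le r\le K$ there is a network of unrestricted width that identifies $K$-sparse supports with $s=n^{O(r)}$ and $T=O(K/r)$.

*Proof:* (i) Let $V$ be the $\mathbb Q$-span of all products of at most $2T$ weights and slopes. By (3), all gradients lie in $V^m$, whose dimension is at most $m(s+1)^{2T}=2^\Lambda/m$. By Lemma 1, $V^m$ contains a nonzero vector orthogonal to any given $K-1$ columns. Applying Lemma 6 successively $K-1$ times therefore leaves a nonzero space, and (11) follows.

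Now let $n\ge m^3$ and let $K$ be large. Either $\Lambda\ge K\log n$, or $(n-m)/(m\Lambda)\ge n^{1/4}$. In both cases, $\Lambda\ge\frac14(K-1)\log n$. Since $2\log m\le\log n$, the last assertion follows.

(ii) For each set $S$ of size $K$, let $\gamma_S=\det(A_S^\top A_S)$. Let $u_S$ be $\operatorname{adj}(A_S^\top A_S)A_S^\top b$, padded with zeros, and put

$$\rho_S=\gamma_Sb-Au_S=A(\gamma_Sx-u_S).$$

Any $2K$ columns are independent, so $\|\gamma_Sx-u_S\|_\infty\le M\|\rho_S\|_1$ for a constant $M$. Thus each entry of $\operatorname{soft}(u_S,M\|\rho_S\|_1)$ is zero or has the sign of the corresponding entry of $x$. This vector equals $\gamma_Sx$ when $S\supseteq\operatorname{supp}x$. The sum over $S$ therefore has the signs of $x$.

The coefficients of $u_S$ and $\rho_S$, as linear functions of $b$, are integer polynomials of degree at most $2K$ in $A$. Apply each monomial by a chain of $\lceil2K/r\rceil$ weights, each a monomial of degree at most $r$. Realize integer coefficients by repeated neurons and signs. This uses $n^{O(r)}$ distinct weights. ■

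*Remark 3:* For $r=1$, part (ii) gives a network of degree one with $O(K)$ steps. So the quadratic bound of Theorem 1 requires the restriction on width. It cannot follow from the degree of the gradients or from their dimension over $\mathbb Q$ alone.

## V. Conclusion

This paper has determined, within a logarithmic factor, the time that polynomial-width projection networks need to identify sparse supports independently of the amplitudes. Under the assumptions of Corollary 1, that time is quadratic in the sparsity. For arbitrary weights, generic $A$, $n\ge m^3$, and $m\ge2K$, the tradeoff between time and the number of distinct weights has been determined up to constants in the exponent.

The results concern noiseless data and exact real arithmetic. They do not cover networks that multiply or divide state variables, and the network of Theorem 2 is too large to be a practical design. It remains open whether the quadratic lower bound holds for arbitrary trained weights, or when $n$ is proportional to $K$.

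## Appendix

*Proof of Lemma 3:* We bound the rank of one family of polynomials from above and from below. Related rank arguments for all multiples of a polynomial, and for determinantal ideals, appear in [20] and [21].

(i) *A vanishing property.* For each $I$, let $f_I$ be a nonzero coordinate of the corresponding vector $l$. We claim that, over any extension field,

$$f_I=0\quad\text{whenever some }y_j,\ j\in I,\text{ lies in the span of the columns in }J. \tag{12}$$

At such a point, replace $y_j$ by $y_j+\varepsilon v$, and let $l(\varepsilon)$ be the resulting value of $l$. It is orthogonal to the columns in $J$ and to $y_j+\varepsilon v$. Hence $\varepsilon\,l(\varepsilon)^\top v=0$ identically, and $l(0)^\top v=0$. Since $v$ is arbitrary, $l(0)=0$.

(ii) *The upper bound on the rank.* Divide the first $p(L+1)$ coordinates into $p$ blocks of size $L+1$. For a polynomial $\varphi(X)$ of degree at most $L$, let $[\varphi]_u$ be the vector with the coefficients of $\varphi$ in block $u$ and zeros elsewhere.

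Introduce indeterminates $t=(t_1,\dots,t_p)$ and an $m\times m$ matrix $\Gamma$ of further indeterminates. For $pL$ of the columns in $J$, substitute

$$\Gamma\,[X^r(X-t_u)]_u,\qquad0\le r<L,\quad1\le u\le p. \tag{13}$$

The products of $\Gamma$ with linearly independent vectors have algebraically independent entries. So this substitution sends nonzero polynomials to nonzero polynomials.

Regard the results as polynomials in $t$. The *rank* of a family is the dimension of its span over the field of rational functions in all the other indeterminates. Since (13) is affine in $t$, the image of $E$ lies in the span of the images of the $\xi_r$ multiplied by monomials in $t$ of degree at most $\tau$. Thus the family $(f_I)$ has rank at most $w\binom{\tau+p}{p}$.

None of the following operations increases the rank:

- substituting expressions free of $t$ for the other indeterminates;
- translating $t$ by the same vector in all members;
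- replacing each member by its lexicographically leading coefficient with respect to some of the other indeterminates.

For the last operation, a nonzero minor of the new coefficient matrix is the leading coefficient of the corresponding old minor.

(iii) *Reduction to a grid of columns.* Scale each column outside $J$ by its own new indeterminate, and take leading coefficients in these indeterminates. This replaces $f_I$ by a nonzero component that is homogeneous in each such column. We keep the name $f_I$. Property (12) is preserved, because its hypothesis is invariant under these scalings. As $\deg f_I\le\Delta$, the new $f_I$ involves at most $\Delta$ columns outside $J$.

Choose distinct columns $j(u,r)$ outside $J$, for $1\le u\le p$ and $1\le r\le L$, uniformly at random. For $i\in\{1,\dots,L\}^p$, let $I(i)=\{j(u,i_u):u\le p\}$. Call $i$ *good* if $f_{I(i)}$ involves no chosen column outside $I(i)$.

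Given the columns $j(u,i_u)$, each other chosen column is uniform on at least $2pL\Delta$ possibilities. So $i$ fails to be good with probability at most $1/2$. Fix a choice for which the set $\mathcal G$ of good tuples has at least $L^p/2$ elements.

(iv) *Reduction to translates.* Let $\psi(X)=(X+1)(X+2)\cdots(X+L)$. With new indeterminates $z_{u,r}$, substitute

$$y_{j(u,r)}=\Gamma\,[\psi(X-z_{u,r})]_u .$$

Write $z_i=(z_{1,i_1},\dots,z_{p,i_p})$. For good $i$, the polynomial $f_{I(i)}$ involves no other $z$ variables. It can therefore be written as $F_i(t-z_i,z_i)$, with coefficients free of $t$ and $z$.

The polynomial $F_i$ is nonzero. Indeed, the polynomials $X^r(X-t_u)$, $0\le r<L$, span the polynomials of degree at most $L$ that vanish at $t_u$, and $\psi(t_u-z_{u,i_u})\ne0$. Thus the $p(L+1)$ substituted columns that can occur in $f_{I(i)}$ are products of $\Gamma$ with linearly independent vectors.

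If $t_u-z_{u,i_u}\in\{-1,\dots,-L\}$, then $\psi(X-z_{u,i_u})$ vanishes at $t_u$. The column $j(u,i_u)$ then lies in the span of (13), and $F_i$ vanishes by (12).

Now replace $t_u$ by $t_u+\zeta_u$ and $z_{u,r}$ by $z_{u,r}+\zeta_u$, with new indeterminates $\zeta_u$. The leading coefficient of $F_i(t-z_i,z_i+\zeta)$ in $\zeta$ is $H_i(t-z_i)$, where $H_i$ is the leading coefficient of $F_i$ in its second argument. We conclude that:

- each $H_i$ is nonzero and has coefficients free of $z$;
- each $H_i$ vanishes whenever one of its arguments lies in $\{-1,\dots,-L\}$;
- the family $H_i(t-z_i)$, $i\in\mathcal G$, has rank at most $w\binom{\tau+p}{p}$.

(v) *The lower bound on the rank.* For a nonzero polynomial in $p$ variables, define its *first point* as the lexicographically least point of $\mathbb Z_{\ge0}^p$ at which it does not vanish. This point exists in characteristic zero. Polynomials with distinct first points are linearly independent, since their evaluations at those points form a triangular matrix.

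Let $o_i$ be the first point of $H_i$. Give the $z_{u,r}$ independent uniform values in $\{1,\dots,L\}$. The polynomial $H_i(t-z_i)$ vanishes at every $t\in\mathbb Z_{\ge0}^p$ with $t_u<z_{u,i_u}$ for some $u$. Its first point is therefore $z_i+o_i$.

If $i$ and $i'$ differ in $d$ coordinates, then $z_i+o_i=z_{i'}+o_{i'}$ with probability at most $L^{-d}$. The expected number of ordered pairs in $\mathcal G$ with equal first points, including the pairs $i=i'$, is thus at most

$$|\mathcal G|\Big(1+\frac{L-1}L\Big)^p\le2^p|\mathcal G| .$$

Fix values of $z$ for which the number of such pairs is at most $2^p|\mathcal G|$. By the Cauchy–Schwarz inequality, there are at least $|\mathcal G|/2^p\ge\frac12(L/2)^p$ distinct first points. The rank is at least this number, and (4) follows. ■
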